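\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\head}[1]{\par\vspace{3mm}\noindent{\bf #1}\ }
\newcommand{\pf}[1]{\par\vspace{2mm}\noindent{\it #1}\ }

\title{Approximate tracking for a nonlinear Fokker-Planck equation via time-independent inputs with nonlocal action}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which evolutions a nonlinear Fokker-Planck equation can be made to follow by one nonnegative, time-independent input acting through the gradient of a convolution. The diffusion is nondegenerate, the mobility lies between two positive constants, the initial density is bounded, and the size of the input is not restricted. We prove that every narrowly continuous curve of probability measures issued from the initial density is a uniform narrow limit of controlled solutions if and only if $d\geq 2$. For $d\geq 3$, the solutions of the associated McKean-Vlasov equation approximate in law every continuous process with the given initial law. In the plane this stronger property depends on the nonlinearity. It fails when the ratio of mobility to diffusivity is constant, in particular for the linear equation. It holds when the excess chemical potential is unbounded, in particular when that ratio is monotone and not constant.
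\end{abstract}

\section{Formulation of the problem}

Our starting point is the following problem of Ani\c{t}a \cite{anita}, in the case where the input has no cost:
$$\underset{\zeta \in {\cal M}}{\text{Minimize}} \ \int_0^T\!\!\int_{\R^d}G(t,x)\rho^{\zeta}(t,x)\,dx\,dt+\int_{\R^d}G_T(x)\rho^{\zeta}(T,x)\,dx. \leqno({\bf P})$$
Here $G$ and $G_T$ are bounded and continuous, and $\rho^\zeta$ solves
\begin{equation}\label{fp}
\frac{\partial\rho}{\partial t}=\Delta\beta(\rho)+\nabla\cdot\big(b(\rho)\rho\,\nabla V\big)\quad\mbox{in }(0,T)\times\R^d,\qquad \rho(0)=\rho_0,
\end{equation}
with $V={\cal G}_R*\zeta$. The kernel ${\cal G}_R\in C_0^2(\R^d)$ is nonnegative, is not identically zero, and vanishes for $|x|\geq R$. The set ${\cal M}={\cal M}(M_0,R_0)$ consists of the measurable functions $0\leq\zeta\leq M_0$ which vanish for $|x|>R_0$. One thinks of $\zeta$ as an immobile population which repels a mobile population of density $\rho$. An individual of the latter follows the McKean-Vlasov equation
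\begin{equation}\label{mv}
dX(t)=-b\big(\rho(t,X(t))\big)\nabla V(X(t))\,dt+\sqrt{2\Psi\big(\rho(t,X(t))\big)}\,dW(t),
\end{equation}
where $\rho(t)$ is the density of $X(t)$, $\Psi(r)=\beta(r)/r$ and $\Psi(0)=\beta'(0)$. Its solution is denoted by $X^\zeta$.

Existence of optimal inputs and first order conditions are proved in \cite{anita}. We address the question behind $(P)$: which motions can an immobile population produce, and what is lost by not allowing it to move? One expects a large loss. The input depends on $d$ variables and the evolution on $d+1$, and (\ref{fp}) is an autonomous gradient flow which preserves order and contracts in $L^1$.

We work under the following hypotheses:
\begin{itemize}
\item[{\bf (H1)}] $\beta\in C^2([0,\infty))$, $\beta(0)=0$ and $0<\gamma_0\leq\beta'\leq\gamma_1$;
\item[{\bf (H2)}] $b\in C^1([0,\infty))$, $0<b_0\leq b\leq b_1$, and $b^*(r)=b(r)r$ is Lipschitz;
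\item[{\bf (H3)}] $\rho_0$ is a bounded probability density.
\end{itemize}
The only addition to the assumptions of \cite{anita} is the lower bound $b_0$. Let ${\cal U}$ be the union of all the sets ${\cal M}(M_0,R_0)$. We say that
\begin{itemize}
\item {\it density tracking} holds if, for every narrowly continuous curve of probability measures $(\nu_t)_{t\in[0,T]}$ with $\nu_0=\rho_0dx$, there are $\zeta_j\in{\cal U}$ such that $\sup_t d_{BL}(\rho^{\zeta_j}(t)dx,\nu_t)\to0$, where $d_{BL}$ is the bounded Lipschitz distance;
\item {\it path tracking} holds if every probability measure on $C([0,T];\R^d)$ with initial marginal $\rho_0dx$ is a weak limit of laws of $X^{\zeta_j}$, $\zeta_j\in{\cal U}$.
\end{itemize}
Define the chemical potential
$$h(r)=\int_1^r\frac{\beta'(s)}{b^*(s)}\,ds,\qquad r>0.$$
In the plane we shall need a condition on its excess over the dilute law:
$$h(r)-\frac{\beta'(0)}{b(0)}\log r\quad\mbox{is unbounded on }[1,\infty).\leqno({\bf E})$$
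Up to a bounded term, this function equals $\int_1^r\big(\frac{\Psi}{b}-\frac{\Psi(0)}{b(0)}\big)\frac{\beta'}{\beta}\,ds$. Hence (E) holds if $b/\Psi$ is monotone and not constant, and fails if $b/\Psi$ is constant.

Under (H1)--(H3), for every $T>0$ and every kernel, our results (Theorems 3.2, 3.3 and 6.1) are as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & density tracking & path tracking\\ \hline
$d=1$ & fails & fails\\
$d=2$, $b/\Psi$ constant & holds & fails\\
$d=2$, (E) & holds & holds\\
$d=2$, remaining cases & holds & left open\\
$d\geq3$ & holds & holds
\end{tabular}
\end{center}
The classification is complete when $b/\Psi$ is monotone. Where path tracking holds, time-independent inputs attain the same infimum as arbitrary time-dependent strategies, for every bounded continuous cost of the path. In the plane this is false for $\beta(r)=r$, $b\equiv1$, and true for $\beta(r)=r$, $b(r)=1+ar/(1+r)$, however small $a>0$ is.

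Earlier controllability results concern the state at one time. For time-dependent drifts we refer to \cite{barbu2,EKB,porretta}. Convergence to a target as $t\to\infty$ is treated in \cite{barbu1,EKB}. Without diffusion, autonomous fields which transport one measure to another are built in \cite{DF}, and \cite{LLZ} gives finite interpolation results and obstructions for autonomous flows. Optimal time-independent inputs are studied further in \cite{AD}. We know of no earlier result on following a whole evolution with one time-independent potential, even for the linear equation. Two other universality theorems are close in spirit: the closure of diffusion functionals in dimension three, obtained with thin fibres in \cite{CS}, and the embedding of flows into potential wells of higher dimension in \cite{tao}.

Our proof sends packets of mass along thin winding valleys whose lengths act as clocks. The reduction from thin tubes to graphs goes back to \cite{FW}. There are two further difficulties. First, the speed $b(\rho)$ depends on the density, so a packet tends to spread. A suitable transversal profile of the valley removes this dependence (Lemma 4.1). Second, planar valleys must cross, and a path which crosses itself must come back to the same value of the potential. Under (E) we build a junction which sends the first packet one way and the second packet another way, according to their chemical potentials (Lemmas 4.2 and 5.3).

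Section 2 collects some facts about (\ref{fp}) and (\ref{mv}). In section 3 the tracking theorems are reduced to a statement about polygonal paths. The input is constructed in section 4 and its effect is analysed in section 5. The negative results are proved in section 6, and section 7 contains comments.

\section{The Fokker-Planck equation and the McKean-Vlasov equation}

Put $g=h^{-1}:\R\to(0,\infty)$, $\tilde\beta=\beta\circ g$ and $\tilde b=b^*\circ g=\tilde\beta'$, all extended by $0$ at $-\infty$. With $c_0=b_0/\gamma_1$ and $c_1=b_1/\gamma_0$ we have
\begin{equation}\label{growth}
c_0\leq g'/g\leq c_1,\qquad c_0\leq\tilde\beta'/\tilde\beta\leq c_1,\qquad \log\tilde b\ \mbox{ is Lipschitz}.
\end{equation}

Let $V\in C^2(\R^d)$ be constant outside a compact set. The following facts are standard and hold in every dimension (see \cite{AL,BR}). For a nonnegative datum in $L^1\cap L^\infty$, equation (\ref{fp}) has, on any bounded time interval, a unique bounded solution in $C_tL^1\cap L^2_tH^1$. It is the mild solution used in \cite{anita}. It is nonnegative and conserves mass. The flow contracts in $L^1$ and preserves order, also with respect to the equilibria $g(M-V)$, $M\in\R$. For the comparison one tests with $\min\{1,(\beta(\rho_1)-\beta(\rho_2))^+/\delta\}$ and uses that $b^*$ is Lipschitz.

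By the superposition principle \cite{BR,trevisan}, equation (\ref{mv}) has a weak solution with densities $\rho^\zeta(t)$. Everything below applies to any such solution.

The next estimate does not depend on $V$. The use of a bounded test function for this purpose comes from \cite{BG}.

\head{Lemma 2.1.}{\it Let $\sigma\geq0$ be a solution on $[t_0,t_1]$, of mass at most $1$, with $\sigma(t_0)\leq E:=g(M-V)$. Put $\mu=h(\sigma)+V$, $u=e^{c_1(\mu-M)}$ and $J=-\nabla\beta(\sigma)-b^*(\sigma)\nabla V$. Then $\mu\leq M$ and
$$\int_{t_0}^{t_1}\!\!\int_{\R^d}\Big(\frac{|J|^2}{E}+E|\nabla u|^2\Big)dx\,dt\leq C,$$
where $C$ depends only on $b_0,b_1,\gamma_0,\gamma_1$.}

\pf{Proof.} Comparison gives $\mu\leq M$. We have $J=-b^*(\sigma)\nabla\mu$ on $\{\sigma>0\}$, while $J$ and $\nabla u$ vanish a.e. on $\{\sigma=0\}$. Test the equation with $(e^{c_0(\mu-M)}-1/j)^+$. This is a Lipschitz function of $(x,\sigma)$ with values in $[0,1]$, so its primitive in $\sigma$ lies between $0$ and $\sigma$. Letting $j\to\infty$ we get
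$$c_0\iint b^*(\sigma)e^{c_0(\mu-M)}|\nabla\mu|^2\leq1.$$
By (\ref{growth}), $Eu\leq\sigma\leq Ee^{c_0(\mu-M)}$. So both $|J|^2/E$ and $E|\nabla u|^2$ are bounded by a constant times this integrand.

\head{Lemma 2.2.}{\it Let $0<R'\leq R_0-R$ and let $V\in C^1(\R^d)$. Up to an additive constant, $V$ can be approximated in $C^1(\overline{B(0;R')})$ by functions ${\cal G}_R*\zeta$, where $\zeta$ is a positive multiple of the characteristic function of a subset of $B(0;R_0)$.}

\pf{Proof.} We may assume that $V$ is a polynomial. Convolution with ${\cal G}_R$ multiplies the leading part of a polynomial by $\int{\cal G}_R\neq0$. Hence $V={\cal G}_R*p$ for a polynomial $p$. For large $c$, the function $\zeta=(p+c){\bf 1}_{B(0;R_0)}$ belongs to some ${\cal M}(M_0,R_0)$, and ${\cal G}_R*\zeta-V$ is constant on $B(0;R')$. Finally, functions with values in $\{0,M_0\}$ are weakly* dense in ${\cal M}$. By Arzel\`a's theorem, weak* convergence in ${\cal M}$ implies $C^1$ convergence of the convolutions.

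\section{The tracking theorems}

Let $d\geq2$, and let $D$ be either $\R^d$ or the open ball $B(0;R_0-R)$, with $R_0>R$.

\head{Definition 3.1.} A {\it scheme} in $D$ is a finite family of disjoint closed cubes $K_a\subset D$ and of continuous piecewise affine paths $\xi_a:[0,T]\to D$ with nonzero velocities, such that:
\begin{itemize}
\item[(i)] $\xi_a$ starts at the centre of a face of $K_a$, along the outer normal, and meets no cube for $t>0$;
\item[(ii)] there are finitely many coincidences $\xi_a(t)=\xi_{a'}(t')$ with $(a,t)\neq(a',t')$, and each is a transversal double point, interior to two affine pieces, with $t\neq t'$.
\end{itemize}
Such a point is called a {\it crossing}. The earlier visit is its {\it first passage} and the later one its {\it second passage}. We write $m_a=\int_{K_a}\rho_0$.

\vspace{2mm}
The proof of the following result occupies sections 4 and 5.

\head{Proposition 3.1.}{\it Assume (H1)--(H3), and consider a scheme whose cubes have diameter at most $\delta$. Suppose that it has no crossings, or that $d=2$ and (E) holds. Then there is $\zeta\in{\cal U}$ such that
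$$\sum_a\PP\Big(X^\zeta(0)\in K_a,\ \sup_{t\leq T}|X^\zeta(t)-\xi_a(t)|>2\delta\Big)\leq\delta.$$
The input can be chosen to be a multiple of a characteristic function, and to vanish outside $B(0;R_0)$ if $D=B(0;R_0-R)$.}

\head{Theorem 3.2 (Path tracking).}{\it Assume (H1)--(H3). If $d\geq3$, or if $d=2$ and (E) holds, then path tracking holds. If the target law is carried by paths in $B(0;R_0-R)$, the inputs can be chosen to vanish outside $B(0;R_0)$.}

\pf{Proof.} Let ${\bf P}$ be the target law, carried by paths in $D$, and let $\delta>0$. Cover almost all of $D$ by disjoint open cubes contained in $D$, of diameter at most $\delta$, called cells. Choose finitely many disjoint Borel sets of paths ${\cal A}_j$, of diameter at most $\delta$ and total probability at least $1-\delta$, such that all the paths of each ${\cal A}_j$ start in one cell.

Since the initial marginal of ${\bf P}$ is $\rho_0dx$, we can cut from the corresponding cells disjoint slabs of $\rho_0$-mass ${\bf P}({\cal A}_j)$. Exhaust the slabs, up to total mass $\delta$, by finitely many disjoint closed cubes $K_a$ with $m_a\leq\delta$. To each cube of the $j$-th slab assign a path from ${\cal A}_j$.

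Approximate this path by a polygonal one which starts as in (i). Whenever it crosses a slightly enlarged cube, reroute it along the boundary of that enlarged cube, which is connected because $d\geq2$. The total change is at most $C\delta$ in the uniform norm. A generic small perturbation of the vertices and of their times yields a scheme, which has no crossings if $d\geq3$. On path space we then have
\begin{equation}\label{approx}
d_{BL}\Big({\bf P},\sum_am_a\delta_{\xi_a}\Big)\leq C\delta,\qquad \sum_am_a\geq1-2\delta,
\end{equation}
with an absolute constant $C$. Proposition 3.1 gives the conclusion.

\head{Theorem 3.3 (Density tracking).}{\it Assume (H1)--(H3) and $d\geq2$. Then density tracking holds. If every $\nu_t$ is carried by $B(0;R_0-R)$, the inputs can be chosen to vanish outside $B(0;R_0)$.}

\pf{Proof.} Take a fine partition $(t_i)$ of $[0,T]$. Couple $\nu_{t_i}$ and $\nu_{t_{i+1}}$ so that the two positions are close with high probability, glue these couplings, and interpolate linearly in time. The marginals of the resulting law ${\bf P}$ are uniformly close to $\nu_t$. For $d\geq3$ we apply Theorem 3.2.

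For $d=2$, take a scheme satisfying (\ref{approx}), with $m_a\leq\delta$ and with distinct passage times. Around each second passage erase from the path a short open time interval, these intervals being disjoint. What remains is a finite disjoint union of simple polygonal arcs and of squares with one arc attached. Such a set does not disconnect $D$. We may therefore bridge the first gap by a simple polygonal arc in its complement, run through during the erased interval. This merges two components into one of the same type, so the other gaps can be bridged in turn.

The new scheme has no crossings. At each time at most one path, of mass at most $\delta$, has been moved, so the marginals have changed by at most $2\delta$. Proposition 3.1 now applies without (E).

\head{Corollary 3.4.}{\it Assume (H1)--(H3), $d\geq2$, and $\rho_0=0$ outside $D=B(0;R_0-R)$. Then, for fixed $R_0$,
$$\lim_{M_0\to\infty}\inf(P)\leq\int_0^T\inf_DG(t,\cdot)\,dt+\inf_DG_T.$$
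Equality holds if these infima coincide with the infima over $\R^d$.}

\pf{Proof.} Use a partition of unity in time to mix $\rho_0dx$, near $t=0$, with Dirac masses at almost minimizing points of $D$. Theorem 3.3 applied to this curve gives the inequality. The reverse one is immediate in the stated case.

\section{Construction of the input}

\subsection{Profiles and gates}

By (\ref{growth}) and Arzel\`a's theorem there is a sequence $\eps\to0$ along which
$$\eps^{d-1}(g,\tilde\beta,\tilde b)\big(z+h(\eps^{1-d})\big)\longrightarrow(g_\infty,\beta_\infty,b_\infty)(z),$$
uniformly on half-lines $(-\infty,z_1]$. From now on $\eps$ belongs to this sequence. The slopes of $\log g_\infty$ lie in $[c_0,c_1]$, and $\beta_\infty/g_\infty\in[\gamma_0,\gamma_1]$, $b_\infty/g_\infty\in[b_0,b_1]$. Let $\mathbb{B}$ be the unit ball of $\R^{d-1}$. Given a {\it profile} $\Theta$, put
$$(Q,Q_\beta,Q_b)(z)=\int_{\mathbb{B}}(g_\infty,\beta_\infty,b_\infty)(z-\Theta(y))\,dy.$$

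\head{Lemma 4.1.}{\it For all $z_1,\nu>0$ there are a profile $\Theta\in C_0^\infty(\R^{d-1})$ and $\bar b\in[b_0,b_1]$ such that $1\leq Q(0)\leq2$ and $|Q_b-\bar bQ|\leq\nu$ on $(-\infty,z_1]$.}

\pf{Proof.} If $Q(0)\leq2$, then $|Q_b-\bar bQ|\leq2b_1e^{c_0z}$ for $z\leq0$. After enlarging $z_1$, it suffices to consider $|z|\leq z_1$.

We use an argument of P\'olya peak type. Let $\theta_*=\limsup_{s\to\infty}s^{-1}\log g_\infty(s)$, $\iota\in(0,1)$ and $\theta=\theta_*+\iota/2$. The function $j(s)=g_\infty(s)e^{-\theta s}$ decays exponentially at $+\infty$. Put $I(s)=\int_s^\infty j$. Since $g_\infty$ increases, $j\leq\theta I$.

There are arbitrarily large $s_0$ with $j(s_0)<\iota I(s_0)$. Otherwise $I(s)=O(e^{-\iota s})$, so $g_\infty(s)=O(e^{(\theta_*-\iota/2)s})$, against the definition of $\theta_*$. Fix such an $s_0$ with $g_\infty(s_0)|\mathbb{B}|>2$, and then $s_1>s_0$ with
$$j(s_0)+j(s_1)\leq\iota I_0,\qquad I_0=\int_{s_0}^{s_1}j.$$
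The measure $\frac32I_0^{-1}e^{-\theta s}{\bf 1}_{[s_0,s_1]}ds$ has mass less than $|\mathbb{B}|$. Let $-\Theta$ have this distribution on a subset of $\mathbb{B}$, and let $\Theta=+\infty$ on the rest. Then $Q(0)=3/2$. With $\bar b=Q_b(0)/Q(0)$,
$$Q_b(z)-\bar bQ(z)=\frac{3e^{\theta z}}{2I_0}\int_{s_0+z}^{s_1+z}\Big(\frac{b_\infty}{g_\infty}-\bar b\Big)j\,ds.$$
The integral vanishes at $z=0$, and $\log j$ is Lipschitz uniformly in $\iota$. So for $|z|\leq z_1$ the right side is bounded by $C(z_1)\iota$. Choose $\iota$ small. Then truncate and smooth $\Theta$, using dominated convergence.

\vspace{2mm}
A {\it characteristic} is a function $f(z)=c\tilde\beta(z-z_0)$ with $c>0$ and $z_0\in\R$. The next lemma is the only place where (E) is used.

\head{Lemma 4.2.}{\it Assume (E). For all $M_*\in\R$ and $N\geq1$ there are $H\geq M_*+N/c_1$ and characteristics $F,\hat F$ such that
$$F(M_*)=e^{-N},\qquad\hat F(M_*)=e^N,\qquad F(H)\geq e^N\hat F(H).$$}

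\pf{Proof.} Let $l=\log\tilde\beta$. We claim that $l(s+\tau)-l(s)-l(s'+\tau)+l(s')$ is unbounded for $s,s'\in\R$ and $\tau>0$. Suppose not. Take $s=0$ and let $s'\to-\infty$, where $l'$ tends to $b(0)/\beta'(0)$. Then $l(\tau)-\tau b(0)/\beta'(0)$ is bounded for $\tau>0$. With $\tau=h(r)$ this contradicts (E).

Exchanging $s$ and $s'$ if needed, we make the expression at least $3N$. Then $\tau\geq N/c_1$ by (\ref{growth}). Take $H=M_*+\tau$ and
$$F(z)=e^{-N}\frac{\tilde\beta(z-M_*+s)}{\tilde\beta(s)},\qquad\hat F(z)=e^N\frac{\tilde\beta(z-M_*+s')}{\tilde\beta(s')}.$$

\subsection{The ideal potential}

Fix a scheme as in Proposition 3.1 and a small $\eta>0$. From now on $C$ denotes constants depending only on $d,\beta,b,T$ and the scheme.

Prolong the paths to a time $T'>T$ without creating crossings. Cut them at their first passages. The pieces are called {\it legs}, and the leg $e$ is run through during $[t_e^-,t_e^+]$. If $e$ ends at a crossing, let $e^+$ be the next leg of the same path, and $e^\times$ the leg containing the second passage. These two legs may coincide. Both end later than $e$.

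Each leg will carry a level $M_e$, a speed $v_e$, an affine function $U_e(s)=U_e(0)-\lambda_es$, a profile $\Theta_e$ and a characteristic $f_e$. A leg ending at a crossing will also carry a triple $(H_e,F_e,\hat F_e)$ from Lemma 4.2. These data are fixed in section 5.2, before $\eps$ is chosen. We put $L_e=v_e(t_e^+-t_e^-)$.

If all the $v_e$ exceed a threshold depending on $\eta$ and the scheme, there are curves $\Gamma_a:[0,T']\to D$, smooth in arclength, with the following properties:
\begin{itemize}
\item $\Gamma_a$ has speed $v_e$ on the leg $e$, and $|\Gamma_a-\xi_a|\leq\eta$;
\item the curves satisfy (i) of Definition 3.1 and are straight near their starting points;
\item their only multiple points are the crossings of the scheme, visited at the same times, and near each crossing the two branches are straight and orthogonal.
\end{itemize}
To obtain them, round the corners and turn the branches near the crossings. Then divide the curves into short arcs, and give each arc the required length by inserting oscillations of small amplitude and high frequency.

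Let $\Gamma$ be the union of these curves and $\Omega=\{\dist(\cdot,\Gamma)<\eps\}$, with $\eps$ small. We divide $\Omega$ into gates, wells and wires, and define a piecewise Lipschitz potential $V$ on it.

\pf{Gates.} A gate with characteristic $c\tilde\beta(\cdot-z_0)$ is a straight piece of tube of length $|\mathbb{B}|\eps^{d-1}/c$ on which $V=z_0$.

\pf{Initial wells.} Let $e$ be the first leg of $\xi_a$. Use coordinates in which $\xi_a(0)=0$ and $K_a=[-l,0]\times[-l/2,l/2]^{d-1}$, and put $\pi(x)=(\min\{x_1,0\},x_2,\dots,x_d)$. On $Y_e=\{x_1<2\eps,\ |\pi(x)|<\eps\}$ set
\begin{equation}\label{well}
V(x)=M_e-h(A\eps^{-d})+A_0(|x|/\eps-3).
\end{equation}
The constants $A_0,A$ come from Lemma 4.3 and do not depend on the data of the legs. We take $A$ so large that $A\eps^{-d}|Y_e|\geq2$.

\pf{Crossings.} If $e$ ends at a crossing, the two strips meet in a square $Z_e$ of side $2\eps$. On it we set $V=H_e-h(\eps^{-2})$. The leg $e$ arrives at one side. At the opposite side we place a gate $F_e$, followed by a square $Y_{e^+}$ of side $2\eps$ on which $V=M_{e^+}-h(\eps^{-2})$. At each of the other two sides we place a gate $\hat F_e$; these two gates lie along $e^\times$.

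\pf{Wires.} Every $Y_e$ is followed by a gate $f_e$. What remains of the tube around the leg $e$ is its wire. It is interrupted at the second passages lying on $e$. Let $y$, $|y|<\eps$, be the normal coordinates in a parallel frame. Let $s$ be the arclength counted along the wire only, multiplied by a factor $1+O(\eps)$ so that it runs over $[0,L_e]$. The metric is $(1+O(\eps))ds^2+dy^2$, and $\Delta s=O(\eps)$. Set
\begin{equation}\label{wire}
V=U_e(s)+\Theta_e(y/\eps)-h(\eps^{1-d}).
\end{equation}
On the caps at the points $\Gamma_a(T')$ set $V=0$.

\vspace{2mm}
The sets $Y_e$ and $Z_e$ are the {\it wells}, and $M_e$ and $H_e$ are their {\it levels}. For a well $Y$ let $m_Y(z)=\int_Yg(z-V)$. This is at least $2$ when $z$ is the level of $Y$. Below the level,
\begin{equation}\label{cap}
m_{Y_e}(z)\leq A_1e^{c_0(z-M_e)},\qquad m_{Z_e}(z)\leq4e^{c_0(z-H_e)},
\end{equation}
where $A_1$ depends only on $A_0,A,c_1,d$.

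\subsection{The actual input}

The {\it plain part} of a wire consists of the points whose coordinate $s$ is at distance at least $1/2$ from $0$, from $L_e$ and from the second passages. Let $\Sigma=\Gamma\cup\bigcup_aK_a$. Choose a smooth open set $O$ with
$$\{\dist(\cdot,\Sigma)\leq2\eps\}\subset O\subset\{\dist(\cdot,\Sigma)<4\eps\},$$
which equals $\{|y|<3\eps\}$ along the plain parts. The signed distance $\vartheta$ to $\partial O$ is smooth on a collar $\{|\vartheta|\leq r\}$, with $r\leq\eps/4$. Let $\Lambda\geq0$ be smooth, even, supported in $[-r,r]$, with $\Lambda'<0$ on $(0,r)$.

Choose a bounded extension $\tilde V$ of $V$, and a Lipschitz function $\omega\geq0$ vanishing exactly on $\overline\Omega$, such that:
\begin{itemize}
\item along the plain parts, for $|y|<5\eps$, $\tilde V$ is given by (\ref{wire}) and $\omega=(|y|-\eps)^+$;
\item within distance $3\eps/2$ of $K_a$, $\tilde V$ is given by (\ref{well}) and $\omega=(|\pi(x)|-\eps)^+$.
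\end{itemize}
With a mollifier $\varphi_n$ of radius $n^{-2}$, put
$$V_n=(\tilde V+n\omega)*\varphi_n+n^3\Lambda(\vartheta).$$
Fix a ball $D'\subset D$, centred at $0$, which contains the closed $5\eps$-neighbourhood of $\Sigma$. By Lemma 2.2 there are an input $\zeta$ of the form required in Proposition 3.1 and a constant such that $\hat V={\cal G}_R*\zeta-\mbox{const}$ satisfies $\|\hat V-V_n\|_{C^1(\overline{D'})}\leq1/n$. As $n\to\infty$,
\begin{equation}\label{conv}
\hat V\to V\ \mbox{ boundedly and a.e. in }\Omega,\qquad\hat V\to+\infty\ \mbox{ in }D'\setminus\overline\Omega,
\end{equation}
and $\hat V$ is bounded below on $D'$, uniformly in $n$. We write $\rho=\rho^\zeta$ and $X=X^\zeta$.

The symbol $o(1)$ denotes a quantity for which $\limsup_{\eps\to0}\limsup_{n\to\infty}$ of the absolute value is zero, all other parameters being fixed. The {\it load} of a well $Y$ of level $M$ is
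$${\cal L}(Y,t)=\int_Y\min\{\rho(t),g(M-\hat V)\}\,dx.$$

\head{Lemma 4.3.}{\it (i) Outside an event of probability $o(1)$, either $X(0)\in\bigcup_aK_a$ and $X$ stays in $O$, or $X$ never visits $O$.

(ii) There are $A_0,A$, depending only on $\eta,d,\beta,b$, such that for $\eps$ small and $n$ large the first leg $e$ of each $\xi_a$ satisfies ${\cal L}(Y_e,t_0)\geq m_a-2\eta$ for some $t_0\leq\eps^2$.}

\pf{Proof.} (i) Let $\chi=(2-3|\vartheta|/r)^+$, and stop $X$ when $|\vartheta|=r/3$. Until then, for $n$ large,
$$\Psi\Delta\chi^3-b\nabla\hat V\cdot\nabla\chi^3\leq C_\eps\chi-c_\eps n^3\chi^2\leq C'_\eps n^{-3}.$$
By It\^o's formula, the probability of starting outside the collar and reaching $\partial O$ tends to $0$ as $n\to\infty$. The $\rho_0$-mass of the part of $O$ and of the collar lying outside the cubes tends to $0$ with $\eps$.

(ii) Use the coordinates of (\ref{well}), with $\eps$ as unit of length and $\eps^2$ as unit of time. Write $X=\bar X+{\cal N}$, where ${\cal N}$ is the martingale part. Put $\iota=1/(100d)$. By Doob's inequality there is $\theta\in(0,1)$, depending only on $\eta,d,\gamma_1$, such that $\sup_{t\leq\theta}|{\cal N}|\leq\iota$ with probability at least $1-\eta$. We argue on this event, with $X(0)\in K_a$.

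While $X$ is within distance $1$ of the cube, $\nabla\hat V(X)$ is, up to an error $O(1/n)$, an average of the vectors
$$A_0\frac{x}{|x|}+n\eps\frac{\pi(x)}{|\pi(x)|}{\bf 1}_{\{|\pi(x)|>1\}},\qquad|x-\bar X|\leq2\iota.$$
Since $d\bar X/dt=-b\nabla\hat V(X)$, each $|\bar X_i|$ decreases whenever it is at least $3\iota$. So $X$ does remain within distance $1$ of the cube, and $\bar X_1\leq3\iota$. In particular $|\pi(x)-\bar X|\leq7\iota$ for the points $x$ above. Hence
$$\frac{d}{dt}|\bar X|\leq-b_0\Big(\frac{A_0}{3}+\frac{n\eps}{2}{\bf 1}_{\{|\bar X|\geq2\}}\Big)\qquad\mbox{when }|\bar X|\geq\frac14.$$
For $A_0=24/(b_0\theta)$ and $n$ large, it follows that $|X|<1/2$ on $[\theta/2,\theta]$.

In $B(0;1/2)$ the drift is bounded by $b_1(A_0+1)$. We use Krylov's estimate \cite[Ch.~2]{krylov}. It states that, for an It\^o process with bounded drift and bounded uniformly elliptic diffusion matrix, the expected integral of $f(t,X(t))$ over a bounded time interval, up to the exit from a ball, is at most a constant times $\|f\|_{L^{d+1}}$. Apply it from time $\theta/2$ to the characteristic function of the set where the rescaled density exceeds $A$. This set has measure at most $1/A$. For $A$ large we find $t_0\in[\theta/2,\theta]$ such that, with probability at least $m_a-2\eta$, the point $X(t_0)$ lies in $B(0;1/2)$ and the rescaled density there is at most $A$. In the original units $g(M_e-\hat V)\geq A\eps^{-d}$ on this ball, which proves (ii).

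\section{The motion of the mass}

\subsection{Local equilibrium}

Let $Y$ be a well of level $M$ and let $t_0<T'$. To {\it restart from $Y$ at time $t_0$} means to consider the solution $\sigma$ with potential $\hat V$ and datum
$$\sigma(t_0)=\min\{\rho(t_0),g(M-\hat V)\}{\bf 1}_Y.$$
Then $\sigma\leq\rho$, the mass of $\sigma$ is ${\cal L}(Y,t_0)$, and $\mu=h(\sigma)+\hat V\leq M$. On $\Omega$ put
$$u=e^{c_1(\mu-M)},\qquad E=g(M-V),\qquad\varrho=g(\mu-V),\qquad J=-\tilde b(\mu-V)\nabla\mu.$$
On each piece of $\Omega$ we have $J=-\nabla\beta(\varrho)-b^*(\varrho)\nabla V$. All the errors below are uniform in $t_0$ and in the time intervals considered.

By (\ref{growth}), $\varrho$ and $J$ differ from $\sigma$ and its flux by factors between $e^{-C|V-\hat V|}$ and $e^{C|V-\hat V|}$. By (\ref{conv}) and Lemma 2.1, the differences tend to $0$ as $n\to\infty$, in $L^\infty_tL^1(\Omega)$ and in $L^1_tL^1(\Omega)$ respectively. In $D'\setminus\Omega$, $\sigma$ and its flux tend to $0$ in the same norms, because $\int_{D'\setminus\Omega}g(M-\hat V)\to0$. Let $\phi$ be Lipschitz on $[0,T']\times\overline\Omega$ and independent of $n$. Extending it with compact support in $D'$, we obtain
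\begin{equation}\label{weak}
\Big[\int_\Omega\varrho\phi\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\!\!\int_\Omega(\varrho\phi_t+J\cdot\nabla\phi)+o(1).
\end{equation}
Lemma 2.1 and the Cauchy-Schwarz inequality also give, for measurable $S\subset\Omega$,
\begin{equation}\label{cs}
\int_{t_0}^{T'}\!\!\int_S|J|\leq C\Big(\int_SE\Big)^{1/2}+r_n,\qquad\int_{t_0}^{T'}\!\!\int_S|\nabla u|\leq C\Big(\int_SE^{-1}\Big)^{1/2}+r_n,
\end{equation}
where $r_n\to0$ as $n\to\infty$, independently of $S$.

We write $\simeq$ for equality up to $o(1)$ in $L^1(t_0,T')$. Let $S$ be a well, or a piece of wire of length $\eps$. On $S$ we have $E\geq c\eps^{1-d}$, with $c>0$ independent of $\eps$. By the Poincar\'e and trace inequalities in $W^{1,1}$, the mean deviation of $u$ from its average over $S$, taken over $S$ or over a cross-section or end face of $S$, has time integral at most
$$C\eps^{1-d}\int_{t_0}^{T'}\!\!\int_S|\nabla u|\leq O(\eps^{1/2})+C\eps^{1-d}r_n=o(1).$$
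The normalized densities and the characteristics are functions of $u\in[0,1]$, and by (\ref{growth}) they are equicontinuous as $\eps\to0$. We may therefore replace $u$ by its average in them. This has three consequences.

\pf{Wires.} Let $q,p,k$ be the integrals of $\varrho,\beta(\varrho),b^*(\varrho)$ over the cross-section at $s$ of the wire $e$. There is $z(t,s)\leq M$ such that
\begin{equation}\label{lew}
(q,p,k)\simeq(Q,Q_\beta,Q_b)\big(z(\cdot,s)-U_e(s)\big).
\end{equation}
This holds uniformly in $s$, including the end sections of the pieces of the wire.

\pf{Wells.} For a well $Y'$ put $q_{Y'}=\int_{Y'}\varrho$, and define $z_{Y'}$ by $m_{Y'}(z_{Y'})=q_{Y'}$. Since $q_{Y'}\leq2$, {\it $z_{Y'}$ never exceeds the level of $Y'$}. As a function of $e^{c_1(z-M)}$, the mass $m_{Y'}(z)$ has derivative bounded below uniformly in $\eps$. So the average of $u$ over $Y'$ is $\simeq e^{c_1(z_{Y'}-M)}$, and $\int_{Y'}|\varrho-g(z_{Y'}-V)|\simeq0$. Consequently
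\begin{equation}\label{load}
\big(q_{Y'}-{\cal L}(Y',\cdot)\big)^+\simeq0.
\end{equation}

\pf{Gates.} The {\it flux} through a gate is the integral over it of the axial component of $J$, divided by its length. There $J=-\nabla\tilde\beta(\mu-z_0)$. By the choice of the length, the flux through a gate $f$ is exactly the difference of the means of $f(\mu)$ over its two faces. So it is at most $f(M)$ in absolute value, and
\begin{equation}\label{gate}
\mbox{flux}\simeq f(z_{\rm in})-f(z_{\rm out}),
\end{equation}
where $z_{\rm in},z_{\rm out}$ are the values of $z$ in the adjacent wells or wire ends. The second inequality in (\ref{cs}), applied to the gate, gives
\begin{equation}\label{open}
\int_{t_0}^{T'}\big|e^{c_1(z_{\rm in}-M)}-e^{c_1(z_{\rm out}-M)}\big|\,dt\leq Cf(M)^{-1/2}+o(1).
\end{equation}

\subsection{Choice of the parameters}

We treat the legs in order of {\it decreasing} $t_e^+$. Thus $e^+$ and $e^\times$ are treated before $e$. Each leg also receives a time tolerance $w_e$ and a threshold $N_e$. We omit the index of the current leg $e$.

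\begin{itemize}
\item[(a)] If $e$ ends at a crossing, apply Lemma 4.2, taking for $M_*$ the largest level $M_{e'}$ chosen so far. Put $\bar z=H-c_0^{-1}\log(4/\eta)$ and $\tau=1/F(\bar z)$. By (\ref{growth}),
$$\tau\leq\tau\hat F(H)\leq(4/\eta)^{c_1/c_0}e^{-N}.$$
Take $N\geq\max\{N_{e^+},N_{e^\times}\}$ so large that
\begin{equation}\label{pa}
4\tau\leq w_{e^+},\qquad\tau\big(\hat F(H)+F(M_{e^+})+f_{e^+}(M_{e^+})\big)\leq\eta.
\end{equation}
\item[(b)] Choose $0<w\leq\eta$ with $4w\leq\min\{t^+-t^-,T'-T\}$. If $e$ ends at a crossing, require also
\begin{equation}\label{pb}
4w\leq w_{e^+},\qquad w\big(F(H)+2\hat F(H)\big)\leq\eta.
\end{equation}
Choose $\lambda\geq1/(\eta w)$ so that $b_0\lambda$ exceeds the speed threshold of section 4.2.
\item[(c)] Put $f(z)=c\tilde\beta(z-M)$, with $c$ so large that
\begin{equation}\label{pc}
A_1e^{c_0(z-M)}\leq\eta w\big(1+f(z)/\lambda\big)\qquad\mbox{for }z\leq M.
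\end{equation}
Then take $M-U(0)>0$ so large that $f\leq1$ on $(-\infty,U(0)]$ and $f(z)\leq1+\gamma_0e^{c_0(z-U(0))}$ on $[U(0),M]$. These conditions involve only differences of levels.
\item[(d)] Apply Lemma 4.1 with $z_1=M-U(0)+b_1\lambda^2T'$ and $\nu=\eta w/(2b_1\lambda^2T'^2)$. This gives $\Theta$ and $\bar b$. Put $v=\lambda\bar b$. Then $M-U\leq z_1$ on $[0,L]$. Since $Q(0)\geq1$, (c) yields
\begin{equation}\label{pd}
f(z)\leq1+Q_\beta(z-U(0))\qquad\mbox{for }z\leq M.
\end{equation}
\item[(e)] Fix the common additive constant in $M$ and $U$ by $U(L)=H$ if $e$ ends at a crossing, and by $U(L)=0$ otherwise. Finally, take $N_e$ from Lemma 5.1.
\end{itemize}

\subsection{The passage along one leg}

The first lemma says that the crossings chosen after $e$ are almost invisible to the mass which travels along $e$.

\head{Lemma 5.1.}{\it There is $N_e$, depending only on the parameters chosen up to and including those of $e$, with the following property. Restart from $Y=Y_e$. Let $j_Y$ be the flux through the gate $f$, and $j_Z$ the total flux out of $Z=Z_e$ through its three gates. For $\phi\in C^2([0,T']\times[0,L])$ and $\phi_Y\in C^1([0,T'])$,
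\begin{multline}\label{id}
\Big[q_Y\phi_Y+\int_0^Lq\phi\,ds+q_Z\phi(L)\Big]_{t_1}^{t_2}=\int_{t_1}^{t_2}\Big\{\int_0^L\big(q(\phi_t+v\phi_s)+p\phi_{ss}\big)ds\\
+q_Y\phi_Y'+p(0)\phi_s(0)+j_Y(\phi(0)-\phi_Y)\\
+q_Z\phi_t(L)-p(L)\phi_s(L)-j_Z\phi(L)\Big\}dt+{\cal R},
\end{multline}
where $|{\cal R}|\leq\eta w(\|\phi\|_{C^1}+\|\phi_Y\|_\infty)+o(1)$. If $t^+=T'$, we require $\phi(L)=\phi_s(L)=0$ on $[t_1,t_2]$ and omit the terms with $Z$.}

\pf{Proof.} We use in (\ref{weak}) the following test function. It equals $\phi$ on the wire $e$, $\phi_Y$ on $Y$, and $\phi(L)$ on $Z$. At a second passage on $e$, with coordinate $s_*$ and well $Z_{e'}$, it equals $\phi(s_*)$ on $Z_{e'}$ and falls linearly to $0$ over the last unit length of the wire $e'$. It vanishes on all other wells and parts of wires. Across each gate it is interpolated linearly.

The gates carry mass $o(1)$. By (\ref{cs}), replacing the metric factors by $1$ costs $o(1)$. The axial flux in the wire is then $-p_s+\lambda k$. We integrate $-p_s\phi_s$ by parts. By (\ref{lew}) and (d), replacing $\lambda k$ by $vq$ costs at most
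$$\lambda\nu LT'\|\phi_s\|_\infty+o(1)\leq\tfrac12\eta w\|\phi_s\|_\infty+o(1).$$

This gives (\ref{id}), apart from the terms coming from the second passages on $e$ and from the crossing at which $e$ starts, if there is one. Each of these crossings ends a leg $e'$ with $t_{e'}^+<t_e^+$. It is therefore chosen after $e$. Consider one of them, with parameter $N$ and $M_*\geq M$. Its contribution consists of at most four terms.
\begin{itemize}
\item The flux through the gate $F_{e'}$ is at most $F_{e'}(M)\leq e^{-N}$ in absolute value.
\item The mass in $Z_{e'}$ is at most $4e^{-c_0N/c_1}$, by (\ref{cap}).
\item On the wire $e'$ we have $U_{e'}\geq M+N/c_1$, and its profile satisfies $Q(0)\leq2$. By (\ref{cs}), $\iint|J|\leq Ce^{-c_0N/(2c_1)}+o(1)$ over its last unit length.
\item Integration by parts leaves $(p(s_*+)-p(s_*-))\phi_s(s_*)$. Apply (\ref{open}) to the two gates $\hat F_{e'}$. The function $Q_\beta(z-U(s_*))$ is already fixed, and is uniformly continuous in $e^{c_1(z-M)}\in[0,1]$. So $\int|p(s_*+)-p(s_*-)|dt$ is as small as we wish, up to $o(1)$, once $\hat F_{e'}(M)$ is large.
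\end{itemize}
The first three terms are small for large $N$. For the fourth we impose in step (a), for the leg $e'$, the requirement $N\geq N_e$ together with
\begin{equation}\label{pe}
\hat F_{e'}(M_e)\geq e^{N_e}\qquad(e=(e')^\times).
\end{equation}
This is part of the choice of $N$ in (a). It is met for large $N$, since $\hat F_{e'}(M_e)\geq e^{N-c_1(M_*-M_e)}$ and $M_*$ is fixed before $N$. For $N_e$ large, the finitely many contributions then add up to at most $\frac12\eta w(\|\phi\|_{C^1}+\|\phi_Y\|_\infty)+o(1)$.

\vspace{2mm}
In the next two lemmas $\eps$ is small, $n$ is large depending on $\eps$, and the terms $o(1)$ are absorbed in $C\eta$.

\head{Lemma 5.2.}{\it Let ${\cal L}(Y_e,t_0)\geq m$ for some $t_0\in[t^-,t^-+w]$, where $e$ is a leg of $\xi_a$. Then
\begin{equation}\label{marg}
\int_{\Omega\cap B(\xi_a(t);C\eta)}\rho(t)\,dx\geq m-C\eta\qquad\mbox{for }t_0\leq t\leq t^+-2w.
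\end{equation}
If $e$ ends at a crossing, then ${\cal L}(Z_e,t_*)\geq m-C\eta$ for some $t_*\in[t^+,t^++2w]$.}

\pf{Proof.} Restart from $Y=Y_e$ at time $t_0$.

{\it Step 1: the well empties quickly.} In (\ref{id}) take $\phi_Y=0$ and a fixed function $\phi(s)$, supported in $[0,1)$, with $\phi(0)=\phi'(0)=1$. We get $\int_{t_0}^{T'}(j_Y+p(0))dt\leq C\lambda$. By (\ref{lew}), (\ref{gate}) and (\ref{pd}),
$$j_Y+p(0)\simeq f(z_Y)-f(z(\cdot,0))+Q_\beta(z(\cdot,0)-U(0))\geq f(z_Y)-1.$$
So $\int f(z_Y)dt\leq C\lambda$. By (\ref{cap}) and (\ref{pc}),
\begin{equation}\label{empty}
\int_{t_0}^{T'}q_Y\,dt\leq C\eta w.
\end{equation}

{\it Step 2: transport.} Fix a smooth $\Phi:\R\to[0,1]$, equal to $1$ on $[-1,1]$, supported in $[-2,2]$ and nondecreasing on $(-\infty,0]$. Take
$$\phi(t,s)=\Phi\Big(\frac{t^-+s/v-t}{w}\Big),\qquad\phi_Y(t)=\phi(t,0).$$
Then $\phi_t+v\phi_s=0$, $|\phi_{ss}|\leq C\eta^2$ and $\|\phi\|_{C^1}\leq C/w$. Also $\phi_Y(t_0)=1$, and $\phi_s(t,0)\geq0$ for $t\geq t_0$. For $t\leq t^+-2w$ the terms at $L$ vanish. By (\ref{id}) and (\ref{empty}),
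$$q_Y\phi_Y+\int_0^Lq\phi\,ds\geq m-C\eta\qquad\mbox{on }[t_0,t^+-2w].$$
The mass counted here lies within $C\eta$ of $\xi_a(t)$, because $w\leq\eta$, $|\Gamma_a-\xi_a|\leq\eta$ and $\xi_a$ is Lipschitz. Since $\sigma\leq\rho$, we obtain (\ref{marg}).

{\it Step 3: arrival.} Change $\Phi$ to be $1$ on $[0,\infty)$, and use (\ref{id}) on $[t^+-2w,t^++2w]$. The bracket is at least $m-C\eta$ at the first time, by Step 2, and is $0$ at the second.

The end section of the wire is a face of $Z$, and $z_Z\leq H=U(L)$. So, up to $o(1)$ in $L^1$, we have $p(L)\leq2\gamma_1$ and $j_Z\leq F(H)+2\hat F(H)$. By (b), the integrals of $p(L)\phi_s(L)$ and of $j_Z\phi(L)$ are at most $C\eta$. Therefore
$$\int q_Z(t)\big(-\phi_t(t,L)\big)dt\geq m-C\eta.$$
The weight $-\phi_t(\cdot,L)$ is a probability density on $[t^++w,t^++2w]$. The last assertion follows from (\ref{load}).

\head{Lemma 5.3.}{\it If ${\cal L}(Z_e,t_*)\geq m$ for some $t_*\in[t_e^+,t_e^++2w_e]$, then ${\cal L}(Y_{e^+},t)\geq m-C\eta$ for some $t\in[t_e^+,t_e^++w_{e^+}]$.}

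\pf{Proof.} Restart from $Z=Z_e$ at time $t_*$, so that now $\mu\leq H$. Use in (\ref{weak}) the function which equals $1$ on $Z$ and falls linearly to $0$ across the three gates and over the last unit length of the wire $e$. On that wire $\int E\leq C/\lambda+o(1)$. By (\ref{cs}) it contributes at most $C\lambda^{-1/2}\leq C\eta$. By (\ref{gate}) and (\ref{pa}), the two gates $\hat F$ remove at most $C\eta$ during a time $\tau$. Hence
$$q_Z(t)\geq m-C\eta-I\quad\mbox{on }[t_*,t_*+\tau],\qquad I:=\int_{t_*}^{t_*+\tau}F(z_Z)\,dt.$$
If $z_Z\geq\bar z$ on the whole interval, then $I\geq1\geq m$. Otherwise $q_Z\leq\eta$ at some time, by (\ref{cap}). In both cases $I\geq m-C\eta$.

Now test with the function which equals $1$ on $Y'=Y_{e^+}$ and falls to $0$ across its two gates. Since $z_{Y'}\leq M_{e^+}$, for $t\in[t_*+\tau,t_*+2\tau]$ we get
$$q_{Y'}(t)\geq I-2\tau\big(F(M_{e^+})+f_{e^+}(M_{e^+})\big)-o(1)\geq m-C\eta.$$
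We conclude by (\ref{load}), because $2w_e+2\tau\leq w_{e^+}$.

\subsection{From densities to paths}

\pf{Proof of Proposition 3.1.} Lemma 4.3(ii) loads the first leg of every path. Lemmas 5.2 and 5.3 pass the load from each leg to the next. The number of legs depends only on the scheme. Thus, if $t\in(0,T]$ is not a passage time and $\eta$ is small,
\begin{equation}\label{all}
\PP\big(X(t)\in\Omega\cap B(\xi_a(t);C\eta)\big)\geq m_a-C\eta\qquad\mbox{for every }a.
\end{equation}

We next construct a projection $\Pi$ which straightens the valleys. On each leg mark the values $s_*$ which correspond to its ends, to second passages and to corners of $\xi_a$. For small $\eta$ they are at least $4$ apart. Choose a $C^2$ function $\varsigma:[0,L_e]\to[t_e^-,t_e^+]$ which equals $t_e^-+s_*/v_e$ for $|s-s_*|\leq1$, is nondecreasing, and satisfies
$$|\varsigma(s)-t_e^--s/v_e|+|\varsigma'(s)|+|\varsigma''(s)|\leq C/v_e.$$
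Put $\Pi=\xi_a(\varsigma(s))$ along the plain parts, and extend $\Pi$ to $O$ by constants near the cubes, the crossings and the final points. The two branches of a crossing give the same constant, so $\Pi\in C^2(\overline O)$. We have $\Pi=\xi_a(0)$ on $K_a$, and
$$|\Pi(x)-x|\leq C\eta\ \mbox{ on }\Omega,\qquad|\Pi(x)-x|\leq\delta+C\eta\ \mbox{ on }O.$$

The gradient of $\Pi$ is supported along the plain parts. There $\Theta_e$, $\omega$ and $\vartheta$ depend only on $y$, so $|\nabla s\cdot\nabla\hat V|\leq2\lambda_e$ for $\eps$ small and $n$ large. By It\^o's formula, as long as $X$ stays in $O$, the drift of $\Pi(X)$ is bounded by $C\lambda_e/v_e\leq C$. Its martingale part has quadratic variation at most $C\eta^4$. Let ${\cal A}=\{X(0)\in\bigcup_aK_a\}$. By Lemma 4.3(i) and Doob's inequality, on ${\cal A}$ and outside an event of probability $C\eta$, the process stays in $O$ and
\begin{equation}\label{lip}
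|\Pi(X(t))-\Pi(X(t'))|\leq C(|t-t'|+\eta)\qquad\mbox{for all }t,t'\leq T.
\end{equation}

By Definition 3.1 there is $\Delta>0$ such that $|\xi_a(t)-\xi_{a'}(t)|\geq\Delta$ for all $t\leq T$ and $a\neq a'$. Fix a partition $0=t_0<\dots<t_l=T$ of mesh $\varpi$ which avoids the passage times. For small $\eta$ and $t=t_i$, $i\geq1$, the events in (\ref{all}) are disjoint. Their union has probability at least $\PP({\cal A})-C\eta$. By Lemma 4.3(i) it is contained in ${\cal A}$ up to probability $o(1)$. So, on ${\cal A}$ and outside an event of probability $Cl\eta$, each $\Pi(X(t_i))$ is within $C\eta$ of some $\xi_{a_i}(t_i)$.

If $C(\varpi+\eta)<\Delta$, then (\ref{lip}) forces every $a_i$ to be the index $a$ of the starting cube. Hence $\sup_t|X(t)-\xi_a(t)|\leq\delta+C(\varpi+\eta)$. We choose $\varpi$, then $\eta$, then the parameters of section 5.2, then $\eps$, and finally $n$. This completes the proof.

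\section{Obstructions in dimensions one and two}

Part (ii) below uses the fact that crossing paths of a planar Markov process must share a point, an idea exploited in \cite{fomin}.

\head{Theorem 6.1.}{\it Assume (H1)--(H3).

(i) If $d=1$, both density tracking and path tracking fail.

(ii) If $d=2$ and $b/\Psi$ is constant, path tracking fails.}

\pf{Proof.} (i) Put $S(t,x)=\int_{-\infty}^x\rho^\zeta(t,x')dx'$ and $Z(t)=S(t+T/2)-S(t)$. Then $Z(t)\in H^1(\R)$, since up to sign it is a time integral of the flux. It solves $Z_t=(a_1Z_x)_x+a_2Z_x$, with $\gamma_0\leq a_1\leq\gamma_1$ and $a_2$ bounded. The maximum principle gives
$$\|S(T)-S(T/2)\|_\infty\leq\|S(T/2)-S(0)\|_\infty.$$
This inequality passes to narrow limits without atoms. It is violated by the marginals of the process $X_0+(t-T/2)^+$, where $X_0$ has density $\rho_0$.

(ii) Let $b=\kappa\Psi$. Let $\xi$ be the polygonal path which visits $(-\frac12,0)$, $(2,0)$, $(0,-\frac12)$, $(0,2)$ at the times $T/4$, $T/2$, $3T/4$, $T$. Take a target process which coincides with $\xi$ on $[T/4,T]$. Path tracking would allow the event
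$${\cal E}=\Big\{\sup_{T/4\leq t\leq T}|X^\zeta(t)-\xi(t)|<\frac1{10}\Big\}$$
to have probability close to $1$. We show that $\PP({\cal E})\leq4/5$ for every $\zeta\in{\cal U}$.

Solve $\Delta\varphi-\kappa\nabla V\cdot\nabla\varphi=0$ in the unit disc, with smooth boundary data in $[0,1]$. Let the data equal $0$ within distance $1/5$ of $(1,0)$, and $1$ within distance $1/5$ of $(0,1)$. The generator of (\ref{mv}) is $\Psi(\rho)(\Delta-\kappa\nabla V\cdot\nabla)$. So $\varphi(X^\zeta)$ is a martingale while $X^\zeta$ stays in the disc.

Consider $\varphi(X^\zeta)$ on $[T/4,T/2]$ and $1-\varphi(X^\zeta)$ on $[3T/4,T]$. Stop each at the exit from the disc, and set it equal to $0$ if the process is outside the disc at the start of the interval. Both martingales take values in $[0,1]$, and both end at $0$ on ${\cal E}$. By Doob's inequality, each reaches $1/2$ with probability at most $2(1-\PP({\cal E}))$.

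On ${\cal E}$, the two stopped arcs cross the square $[-\frac14,\frac14]^2$ from left to right and from bottom to top. They therefore have a common point, at which one of the two martingales is at least $1/2$. Hence $\PP({\cal E})\leq4(1-\PP({\cal E}))$.

\section{Final comments}

\head{Remark 7.1.} In Theorem 3.3 the narrow topology cannot be replaced by that of $L^1$, even for targets with bounded densities. Contraction gives $\|\rho(T)-\rho(T/2)\|_{L^1}\leq\|\rho(T/2)-\rho_0\|_{L^1}$. This excludes a target which rests until $T/2$ and ends at a different density.

\head{Remark 7.2.} Some positivity of $b$ is necessary. If $b(r_*)=0$ and $\rho_0\leq r_*$, then $\rho^\zeta\leq r_*$ for every input, and no Dirac mass can be approached.

\head{Remark 7.3.} The results are qualitative. For fixed $M_0$ and $R_0$ the densities $\rho^\zeta$ are uniformly bounded, so the inputs cannot in general be kept in one set ${\cal M}(M_0,R_0)$. We give no estimate of the size needed for a given accuracy.

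\head{Remark 7.4.} We have not decided path tracking when $d=2$, the ratio $b/\Psi$ is not constant, and (E) fails. In that case $b/\Psi$ is not monotone. Two characteristics then have a ratio which varies only by a bounded factor, so the junction used here is not available.

\end{document}
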